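# Tight Query Bounds for Matching the Optimal Collision Probability Using the Maximum Gibbs Error Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stronger guarantee for the maximum Gibbs error criterion (maxGEC) in pool-based Bayesian active learning. The collision probability of a policy is one minus its policy Gibbs error. We ask how many queries maxGEC needs, in the worst case over priors, to bring this probability within a fixed factor of the best value achievable with $k$ queries in the same setting. For a fixed number $m\ge2$ of labels, the answer is $(1/4+o(1))k\ln^2k$ in the non-adaptive setting and $(1/4+o(1))k^2\ln m$ in the adaptive setting. With at least two batches of size $s$, it is $(1/4+o(1))k(k-s)\ln m$. We then consider the non-adaptive problem for priors made of independent blocks, each given by a list of hypotheses with conditionally independent labels. For these priors, a polynomial-time algorithm needs only $(1+o(1))k\ln k$ queries, and the leading constant is optimal unless P = NP. Thus non-adaptive maxGEC is a logarithmic factor worse than the best efficient method.

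## 1 Introduction

In pool-based Bayesian active learning, a learner with a prior on the labels of a finite pool chooses which labels to request. Cuong, Lee, Ye, Chai and Chieu [1] proposed maximizing the *policy Gibbs error* $V(\pi)$. They showed that a greedy rule, maxGEC, obtains a constant fraction of the optimal value in the non-adaptive, adaptive and batch settings.

Such a guarantee is weak when the optimal value is close to one, as it often is for probabilistic hypotheses. It does not distinguish $V(\pi)=0.7$ from $V(\pi)=1-2^{-k}$. The informative quantity is then the *collision probability* $C(\pi)=1-V(\pi)$. The Gibbs error was introduced as a lower bound on the Shannon entropy $H(\pi)$ of the observed path, and the Rényi entropy $-\ln C(\pi)$ is a better lower bound with the same maximizer:
$$V(\pi)\le-\ln C(\pi)\le H(\pi).$$

In this paper, we ask when maxGEC comes within a constant factor of the optimal collision probability $C^*$ for $k$ queries. Equivalently, it must come within an additive constant of the optimal Rényi entropy. In the non-adaptive and adaptive settings, submodularity gives $C\le C^*+e^{-t/k}$ after $t$ greedy queries [2, 3]. Since $C^*\ge m^{-k}$, about $k^2\ln m$ queries suffice.

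We determine how far this bound can be improved, including the leading constants, for each fixed $m$. In the non-adaptive setting, the worst case is about $\frac14k\ln^2k$. In the adaptive setting, the bound improves by a factor of four and no more. The quadratic cost already appears with two batches.

We also examine whether another efficient method can do better in the non-adaptive setting. For the block models defined in Section 4, a convex relaxation needs about $k\ln k$ queries, and we prove a matching hardness result.

## 2 Preliminaries

Let $X$ be a finite pool and $\mathcal Y$ a set of $m\ge2$ labels. A prior $p_0$ on probabilistic hypotheses induces a random labeling $Y$ of $X$. Let $Y'$ be an independent copy. The *mass* of an event is its probability.

A policy is a tree, and we identify each node with the event that it is reached. The collision probability $C(\pi)$ is the sum of the squared masses of the leaves. It is the probability that $Y$ and $Y'$ reach the same leaf.

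The labels of a set $S\subseteq X$ partition the labelings into *cells*, and we write $C(S)=\mathbb P[Y_S=Y'_S]$. The *gain* of an example $x$ is $C(S)-C(S\cup\{x\})$. Its *relative gain* is the gain divided by $C(S)$. The Gibbs error of $x$ is $g=1-C(\{x\})$. If the most likely label of $x$ has probability $1-\delta$, then
$$g\ge\delta,\qquad g\ge2\delta(1-\delta),\qquad g\ge\frac{2\delta}{1+2\delta},\tag{1}$$
where the last inequality follows from the first two.

Non-adaptive maxGEC repeatedly adds an example of maximum gain, without observing labels. Batch maxGEC selects $s$ examples in this way under the current posterior, observes their labels, and repeats. Adaptive maxGEC is the case $s=1$. We pad pools with constant-label examples so that no policy runs out of queries.

In each setting, let $C^*$ be the least collision probability of a $k$-query policy in that setting. Fix $\varepsilon>0$. A policy *matches* the optimum if
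$$C(\pi)\le(1+\varepsilon)C^*.$$
Let $T_{\rm non}(k)$, $T_{\rm ad}(k)$ and $T_{\rm batch}(b,s)$ be the numbers of queries that maxGEC needs to match, in the worst case over pools and priors. In the batch setting, $k=bs$.

Asymptotic notation refers to $k\to\infty$ with $m$ and $\varepsilon$ fixed. All our bounds hold for every tie-breaking rule.

## 3 Query Bounds for the Maximum Gibbs Error Criterion

Our analysis tracks the *deficit* $D=\ln(C/C^*)$, which starts at no more than $k\ln m$. A step with relative gain $\gamma$ lowers $D$ by at least $\gamma$. If this holds whenever $D$ lies in an interval of length $\ell$, then at most $1+\ell/\gamma$ steps start in that interval.

### 3.1 The Non-adaptive Setting

Submodularity guarantees a relative gain of about $1/k$, because a pair of labelings separated by the optimal set differs on at least one of its examples. When the deficit is large, a typical pair must differ on many of them.

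**Theorem 1.** *For fixed $m\ge2$ and $\varepsilon>0$,*
$$T_{\rm non}(k)=(1/4+o(1))\,k\ln^2k.$$
*The lower bound holds with binary labels and deterministic hypotheses.*

The proof is in Appendix A. Counting points in Hamming balls shows that a deficit of about $r\ln(k/r)$ forces a relative gain of about $2r/k$. The total time is then about $\sum_r\frac{k}{2r}\ln\frac kr$. For the lower bound, we construct decoy examples that keep maxGEC at this rate over nearly all scales $r$.

### 3.2 The Adaptive Setting

An adaptive optimum may use different examples on different branches. Its leaves do not lie in one Hamming cube of dimension $k$, and the acceleration disappears.

**Theorem 2.** *For fixed $m\ge2$ and $\varepsilon>0$,*
$$T_{\rm ad}(k)=\tfrac14k^2\ln m\pm O(k\ln k).$$
*The lower bound holds with $O(k^3)$ probabilistic hypotheses whose labels are conditionally independent.*

The proof is in Appendix B. In the hard instance, a single heavy leaf of the greedy tree keeps the collision probability large. For $m=2$, maxGEC agrees with the maximum entropy and least confidence criteria, so the theorem applies to them too.

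### 3.3 The Batch Setting

We now compare batch maxGEC with the best policy using $b$ batches of the same size $s$.

**Theorem 3.** *For fixed $m\ge2$ and $\varepsilon>0$, uniformly over factorizations $k=bs$ with $b\ge2$,*
$$T_{\rm batch}(b,s)=(1/4+o(1))\,k(k-s)\ln m.$$

The proof is also in Appendix B. In particular, the cost for two batches is about $\frac18k^2\ln m$. The analysis in [1] loses a constant factor by choosing each batch greedily. To obtain the exact constant for small $b$, we use a potential function that follows a heavy cell through the batch.

## 4 Computing a Smaller Matching Set

A *block model* partitions the pool into blocks whose labelings are independent. Each block has an explicit list of hypotheses, with rational prior and label probabilities. Its labels are independent given its hypothesis. The instance in Theorem 1 is a model with one block.

### 4.1 A Convex Relaxation

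For $q\in[0,1]^X$ and $w\in[0,\infty)^X$, define
$$G(q)=\mathbb E\prod_{x:Y_x\ne Y'_x}(1-q_x),\qquad F(w)=G\big((1-e^{-w_x})_{x\in X}\big).$$
At the indicator vector of $S$, the function $G$ equals $C(S)$. For one block,
$$G(q)=\sum_{h,h'}p_0[h]\,p_0[h']\prod_x\big(1-q_x+q_xa_{hh'}(x)\big),\tag{2}$$
where $a_{hh'}(x)=\sum_y\mathbb P[h(x)=y\mid h]\,\mathbb P[h'(x)=y\mid h']$. These pairwise terms also appear in Section 4.1 of [1]. For several blocks, $G$ is the product of their expressions.

**Algorithm 1** (input: a block model, a budget $k\le|X|$, and $\varepsilon\in(0,1]$)

1. Set $\ell=k\ln(4mk/\varepsilon)$.
2. Minimize $\ln F(w)$ over $w\ge0$ with $\sum_xw_x\le\ell$, to additive error $\varepsilon/4$.
3. Round $q_x=1-e^{-w_x}$ to a set by pipage rounding [4].

**Theorem 4.** *Algorithm 1 is deterministic and runs in time polynomial in the size of the block model and $1/\varepsilon$. It returns at most $\lceil k\ln(4mk/\varepsilon)\rceil$ examples that match the non-adaptive optimum.*

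### 4.2 Optimality of the Relaxation

**Theorem 5.** *Fix $\varepsilon>0$ and $\alpha\in(0,1)$. Unless P = NP, no deterministic polynomial-time algorithm matches the non-adaptive optimum with at most $(1-\alpha)k\ln k$ examples for all binary block models and all sufficiently large $k$.*

The proofs are in Appendices C and D. Together with Theorem 1, they show that the worst-case query count of non-adaptive maxGEC on block models is $(1/4+o(1))\ln k$ times the polynomial-time threshold, assuming P ≠ NP.

## 5 Related Work

The guarantees in [1] rest on submodularity [2] and adaptive submodularity [3]. Cuong, Lee and Ye [5] later showed that the maximum entropy criterion has no constant approximation ratio for the Shannon policy entropy at equal budgets. We use a different objective and determine the budget at which the greedy rule catches up.

For a uniform prior on $n$ deterministic binary hypotheses, non-adaptive maxGEC is the set cover greedy algorithm for the test set problem. Cui [6] bounded its ratio for separating all hypotheses between $1.0004609\ln n$ and $1.1354\ln n$, while an information-based rule achieves $1+\ln n$ [7]. Cui's work is the closest to Theorem 1, and Lemma 1 builds on his observation that few pairs can be separated by only a few optimal tests. Our bounds concern arbitrary priors and do not depend on $n$.

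For adaptive identification, greedy rules have been analyzed in terms of expected depth [8, 9]. We borrow two standard devices from that literature: following the most likely labels through an optimal tree, and arranging hard instances in rows and columns. The use of pairs of hypotheses to encode set cover comes from hardness proofs for test sets [7, 10].

## 6 Conclusion

We determined the worst-case number of queries that maxGEC needs to match the optimal collision probability in all three settings. For non-adaptive selection in block models, we also determined the polynomial-time threshold, which maxGEC misses by a logarithmic factor. Our adaptive and batch lower bounds concern maxGEC itself. They leave open whether another efficient policy can match with $o(k^2)$ queries.

# Supplementary Material

## A Proof of Theorem 1

### A.1 A Lower Bound on the Gain

**Lemma 1.** *Let $S,A\subseteq X$ with $|A|=n$. For an integer $1\le r\le n$ and $\theta\in(0,1)$, put $M=m^{2r/\theta}(em)^r(n/r)^{r-1}$. Then some $x\in A$ has gain at least*
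$$\frac{2r(1-\theta)}n\Big(C(S)-\sqrt{M\,C(S)\,C(S\cup A)}\Big).$$

*Proof.* Condition on a cell $W$ of $S$. Under this conditional law, let $c_W$ be the collision probability of $A$, and let $g_x,\delta_x$ be as in (1). We claim that
$$\sum_{x\in A}g_x\ge2r(1-\theta)\big(1-\sqrt{Mc_W}\big).\tag{3}$$
We may assume the sum is less than $2r$. By (1), at most $2r/\theta$ examples have $\delta_x>\theta$. Among the others, let $Z$ count those that do not receive their most likely label. Again by (1),
$$\sum_xg_x\ge2(1-\theta)\,\mathbb EZ\ge2r(1-\theta)\,\mathbb P[Z\ge r].$$
We also have
$$\sum_{i<r}\binom ni\le(n/r)^{r-1}(1+r/n)^n\le(n/r)^{r-1}e^r.$$
Thus at most $M$ labelings of $A$ have $Z<r$. By Cauchy–Schwarz, their total probability is at most $\sqrt{Mc_W}$. This proves (3).

Multiply (3) by the squared mass $w^2$ of $W$ and sum over cells. The left side becomes the sum of the gains of the examples in $A$. Since $\sum w^2=C(S)$ and $\sum w^2c_W=C(S\cup A)$, Cauchy–Schwarz completes the proof. ∎

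### A.2 The Upper Bound

Fix $\theta\in(0,1)$ and define
$$\Lambda=\frac2\theta\ln m+\ln(em)+2\ln\frac1\theta,\qquad a_r=(r-1)\ln\frac kr+\Lambda r.$$
Then $a_1=\Lambda$, $a_k>k\ln m$, and $0<a_{r+1}-a_r\le\ln(k/r)+\Lambda$.

Apply Lemma 1 with $A$ an optimal set. If $D\ge a_r$, then $MC^*/C(S)\le\theta^2$, so the greedy relative gain is at least $2r(1-\theta)^2/k$. The number of steps before $D<\Lambda$ is therefore at most
$$\sum_{r=1}^{k-1}\left(1+\frac{k(\ln(k/r)+\Lambda)}{2r(1-\theta)^2}\right)=\frac{k\ln^2k}{4(1-\theta)^2}+O_\theta(k\ln k).$$
By a union bound, some member of $A$ always has gain at least $(C(S)-C^*)/k$. Another $O_\theta(k)$ steps therefore suffice to match. Since $\theta$ is arbitrary, the upper bound follows.

### A.3 The Lower Bound

Fix $\eta>0$ and let $k$ be large. Put
$$\nu=\lceil4\log_2k\rceil,\qquad N=2^\nu,\qquad K=k-2\nu,\qquad R=\lfloor k/\ln^2k\rfloor.$$
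For $1\le r\le R$, let
$$d_r=\left\lfloor\log_2\frac{K}{r(1+\ln k)}\right\rfloor.$$
Then $d_r\ge1$, $\sum_r2^{d_r}\le K$, and $L:=\sum_rd_r=o(k)$.

**Hypotheses.** A hypothesis consists of independent variables $U,Z,B_0,\dots,B_{L-1}$. Both $U$ and $Z$ take values in $\{0,\dots,N-1\}$. The variable $Z$ is uniform, and $\mathbb P[U=u]\propto2^{-u/(2N)}$. The $B_i$ are fair bits.

Divide the bits into consecutive chunks, numbered $R,R-1,\dots,1$, with $d_r$ bits in chunk $r$. Give the chunks disjoint windows in $\mathbb Z_K$ of sizes $2^{d_r}$. The value of chunk $r$ specifies a position $P_r$ in its window.

**Examples.** There are three kinds.

- The $2\nu$ *address examples* are labeled by the binary digits of $U$ and $Z$.
- The *code example* $x_j$, for $j\in\mathbb Z_K$, has label 1 exactly when $j\equiv P_r+Z\pmod K$ for some $r$.
- A *decoy* is given by an integer interval $I\subseteq[0,LN)$ of length less than $N$. Its label is $B_i$ if $iN+U\in I$, and 0 if there is no such $i$.

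The $k$ address and code examples determine the hypothesis. If $C_0$ is the collision probability of the address examples, then $C^*\le C_02^{-L}$.

We now specify the decoys. Say that an integer $\tau$ lies in the chunk containing $B_{\lfloor\tau/N\rfloor}$, and put $\rho=2(1+\eta)/(k\ln2)$. Starting at 0, lay out consecutive intervals $I_1,I_2,\dots$. If $I_t$ starts in chunk $r_t$, its length is
$$n_t=\lfloor\rho r_tN\rfloor-t.$$
Stop when the next interval would start in chunk 2, and let $T$ be the number of intervals.

For $t\le k^2$ we have $n_t\ge N/k$, so the process stops with $T\le Lk+1<k^2$. The lengths strictly decrease. Uniformly in $t$, they satisfy $n_t=(1-o(1))\rho r_tN=o(N)$.

**Lemma 2.** *Non-adaptive maxGEC selects all address examples and then $I_1,\dots,I_T$ in order.*

*Proof.* The address bits are independent, with odds between $2^{-1/4}$ and 1. While only address examples have been selected, each remaining one has relative gain above $0.49$. During this period, cell masses differ by a factor of at most $\sqrt2$. Any other example $x$ therefore has relative gain at most $2\sqrt2\,\mathbb P[Y_x=1]=O(R/k)=o(1)$. So the address examples come first.

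Suppose the selected decoys are $I_1,\dots,I_{t-1}$, covering $[0,\tau)$. For each $u$, let $i$ be the unique index with $iN+u\in[\tau,\tau+N)$. Given $U=u$, the decoys reveal exactly $B_0,\dots,B_{i-1}$. The contribution of $u$ to the collision probability is thus proportional to $2^{-(iN+u)/N}$. Summing over $u$ gives
$$C=C_02^{-\tau/N}.\tag{4}$$

An unselected decoy of length $n$ halves the contributions of $n$ distinct values of $u$ and leaves the others unchanged. Its relative gain is at most $1-2^{-n/N}$, which is the value obtained by halving the $n$ largest contributions. The decoy $I_t$ attains this bound and is the longest one remaining. It is therefore the unique best decoy, with relative gain
$$1-2^{-n_t/N}=(1+\eta-o(1))\,2r_t/k.$$

To bound the relative gain of $x_j$, condition two independent hypotheses on lying in the same cell. They agree on all chunks numbered above $r_t$. Their common value of $Z$ is uniform and independent of their bits. They can disagree on $x_j$ only if $j-Z$ is congruent to one of the at most $2r_t$ positions specified by their remaining chunks. This has probability at most
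$$2r_t(1/K+1/N)=(1+o(1))\,2r_t/k.$$
Hence maxGEC selects $I_t$. ∎

The last decoy ends less than $N$ positions into chunk 2. By (4), after it is selected we still have $C/C^*\ge2^{d_1+d_2-1}>k$.

At most $\rho(r+1)N$ positions of chunk $r$ are covered by an interval starting earlier. For $r\ge3$, at least $d_r/(\rho r)-2$ intervals therefore start in chunk $r$. Since $d_r\ln2=\ln(k/r)-O(\ln\ln k)$,
$$T\ge\sum_{r=3}^R\left(\frac{d_r}{\rho r}-2\right)=\frac{k\ln^2k}{4(1+\eta)}-O(k\ln k\ln\ln k).$$
Since $\eta$ is arbitrary, Theorem 1 follows. ∎

## B Proofs of Theorems 2 and 3

Throughout this appendix, depth is measured in batches and $\sigma=s\ln m$.

### B.1 An Upper Bound for Many Batches

**Lemma 3.** *Let $U$ be a cell of $S$ with mass $u$. Suppose every node at depth $j\ge1$ of some batch policy intersects $U$ in mass at most $\zeta$. Then some example has gain at least $2(u^2-\zeta)/(js+2)$.*

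*Proof.* We may assume $\zeta<u$. Follow the policy for $j$ batches, giving each example its most likely label conditional on $U$. The resulting node has conditional probability at most $\zeta/u$. By a union bound, one of these $js$ examples has $\delta\ge(1-\zeta/u)/(js)$. By (1), its conditional Gibbs error is at least $2(1-\zeta/u)/(js+2)$. Multiply by $u^2$ and use $u\le1$. ∎

Consider a leaf $W$ of the current greedy tree, with mass $w$. Under its posterior, let $\zeta_j^2$ be the collision probability of the first $j$ batches of the optimal policy. Let $q_W$ be that of the next greedy batch.

Give $W$ weight $w^2/C$. The next batch multiplies $C$ by the weighted average of $q_W$. Refining a partition cannot increase its collision probability, so $\sum_Ww^2\zeta_b^2\le C^*$. Each node at depth $j$ has at most $e^{(b-j)\sigma}$ descendant leaves. By Cauchy–Schwarz,
$$\operatorname{avg}\zeta_j^2\le e^{(b-j)\sigma-D}.\tag{5}$$

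Under the posterior at $W$, every node at depth $j$ has mass at most $\zeta_j$. At each step of the greedy batch, the heaviest cell has mass at least $q_W$. Applying Lemma 3 at all $s$ steps, and using $1-q_W\ge0$, gives
$$1-q_W\ge\frac{2}{j+2}\,(q_W^2-\zeta_j).$$
Since $q_W^2\ge1-2(1-q_W)$, this implies $1-q_W\ge2(1-\zeta_j)/(j+6)$. By (5), the new collision probability $C'$ satisfies
$$\frac{C-C'}C\ge\frac2{j+6}\left(1-e^{((b-j)\sigma-D)/2}\right),\qquad1\le j\le b.\tag{6}$$

Taking $j=b$ gives $C-C'\ge(C-C^*)/(b+6)$. Consequently, for $d\ge1$,
$$\text{once }D\le d,\text{ another }O(kd)\text{ queries suffice to match.}\tag{7}$$

When $D-2\ln k\in[(b-j)\sigma,(b-j+1)\sigma)$, inequality (6) lowers $D$ by at least $2(1-1/k)/(j+6)$ per batch. Summing over $j$ and using (7),
$$T_{\rm batch}(b,s)\le s\sum_{j=1}^b\left(1+\frac{(j+6)\sigma}{2(1-1/k)}\right)+O(k\ln k)=\tfrac14k^2\ln m+O(ks+k\ln k).\tag{8}$$

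### B.2 An Upper Bound for a Fixed Number of Batches

**Lemma 4.** *Fix $i\ge0$. If some policy with $i+1$ batches has collision probability at most $e^{-\sqrt s}$, then one greedy batch has collision probability at most $e^{-2/i}+o(1)$ as $s\to\infty$. The bound is uniform over priors, and $e^{-2/0}$ means 0.*

*Proof.* Fix $\eta\in(0,1)$. At a step with current set $S$, a *piece* is the intersection of a cell of $S$ with a node of the policy at depth $i$.

Suppose a piece has mass at least $\eta$. Conditional on it, the policy's next batch has collision probability at most $\eta^{-2}e^{-\sqrt s}$. Apply Lemma 1 to this conditional law, with an empty current set, $\theta=1/2$ and $r=\lceil4/\eta^2\rceil$. Here $M$ is polynomial in $s$. For large $s$, some example therefore has conditional Gibbs error at least $r/(2s)$. Pairs within the piece agree on $S$, so this example has gain at least $2/s$.

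Thus, at every step, either the greedy gain is at least $2/s$ or all pieces have mass below $\eta$. We consider three cases.

*Case $i=0$.* The pieces are the cells. The $s$ gains cannot all be at least $2/s$, so the final collision probability is below $\eta$.

*Case $i=1$.* Let $A$ be the policy's first batch. If all pieces have mass below $\eta$, then $C(S\cup A)\le\eta$. Lemma 1 with $r=1$ gives a gain of at least $\frac2s(C(S)-\xi)$, where
$$\xi=\theta+\sqrt{e\,m^{1+2/\theta}\,\eta}.$$
A gain of $2/s$ also satisfies this bound. The final collision probability is therefore at most $e^{-2}+\xi$. We can make $\xi$ arbitrarily small by choosing first $\theta$ and then $\eta$.

*Case $i\ge2$.* Let $q_t$ be the collision probability after $t$ steps. Follow a chain of cells, always passing to a heaviest subcell, and let $u_t$ be its mass. Put $\beta=2/(is+2)\le1/s$. In either alternative above, using Lemma 3 for the second,
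$$q_t-q_{t+1}\ge\beta(u_t^2-\eta).\tag{9}$$

Define $\lambda_t=(1-\beta)^{s-t}$ and $\Phi_t=q_t-(1-\lambda_t)u_t^2$. Then $\Phi_0=(1-\beta)^s$, $\Phi_s=q_s$, and $\lambda_t\ge e^{-2/i}\ge1/e$.

For one step, write $u=u_t$, $v=u_{t+1}$, $\lambda=\lambda_{t+1}$, $\Gamma=q_t-q_{t+1}$ and $\Delta=u^2-v^2$. We have
$$\Phi_t-\Phi_{t+1}=\Gamma-(1-\lambda)\Delta-\lambda\beta u^2.\tag{10}$$
Let $B$ be the sum of the squared masses of the other subcells of the followed cell. Then $\Gamma\ge\Delta-B$, and
$$B\le(u-v)\min(v,u-v)\le\Delta/3.$$

If $\Delta>30\beta u^2$, then (10) is at least $(1/e-1/3)\Delta-\beta u^2\ge0$.

Otherwise $u-v\le30\beta$, so $B\le900\beta^2$. Combine $\Gamma\ge\Delta-B$ and (9) with weights $1-\lambda$ and $\lambda$. This shows that (10) is at least $-900\beta^2-\beta\eta$.

Summing over the steps gives
$$q_s\le(1-\beta)^s+900/s+\eta=e^{-2/i}+\eta+o(1).$$
Since $\eta$ is arbitrary, the lemma follows. ∎

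Now fix $b\ge2$ and let $s\to\infty$. Suppose that
$$D-2\sqrt s\in[(b-i-1)\sigma,(b-i)\sigma),\qquad0\le i<b.$$
By (5) and Markov's inequality, Lemma 4 applies at all leaves except a set of weight at most $e^{-\sqrt s}$. The next batch multiplies $C$ by at most $e^{-2/i}+o(1)$. Hence at most $(i/2+o(1))\sigma$ batches start in this interval, including when $i=0$. Summing over $i$ and applying (7) with $d=2\sqrt s$ gives
$$T_{\rm batch}(b,s)\le\tfrac14k(k-s)\ln m+o(k^2)\qquad(b\text{ fixed}).\tag{11}$$

### B.3 The Lower Bound

Let $b\ge2$, $k\ge1200$ and $\mathcal Y=\{0,\dots,m-1\}$. Let $j_0$ be the least integer with $j_0s\ge600$.

**Hypotheses.** For $j=j_0,\dots,b-1$, create a *stage* of $T_j$ rows, with
$$T_j=s\left\lceil\frac{j\sigma}2\right\rceil,\qquad\delta_j=\frac1{js-300}.$$
To draw a row, visit the rows in order and stop at each row of stage $j$ with probability $\delta_j$. If no row is chosen, use a final row, which belongs to stage $b$. Given a row in stage $j$, draw a column uniformly from $\{1,\dots,js\}$. The hypothesis is the resulting row and column. There are $O(k^3)$ hypotheses.

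**Examples.** Every column and every non-final row has an indicator example. Each column also has $k$ *noise examples*. Their labels are independent and uniform on $\mathcal Y$ if that column was drawn, and are 0 otherwise.

**Lemma 5.** *On the branch where all observed labels are 0, batch maxGEC selects the row indicators in order.*

*Proof.* Use induction on the selections. Since $s$ divides $T_j$, the next $s$ rows at the start of a batch lie in one stage $j$. Write $\delta=\delta_j$, so that $\delta\le1/300$ and $\delta s\le2$.

Work under the posterior at the start of the batch. The current cells are the individual rows already selected in this batch and a remainder of mass $u\ge(1-\delta)^s\ge1/16$. The squared masses of the individual rows sum to at most $\delta\le256\delta u^2$.

In each cell, any given column has probability at most $1/(js)$. A column indicator or noise example thus has gain at most $2u^2(1+256\delta)/(js)$. The next row indicator has gain $2u^2\delta(1-\delta)$. This is strictly larger, because
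$$js\,\delta(1-\delta)=(1+300\delta)(1-\delta)\ge1+298\delta.$$
Later rows have smaller probability and hence smaller gain. ∎

Let $Q_j$ be the probability that the stage is at least $j$. For $j_0\le j<b$,
$$-T_j\ln(1-\delta_j)=\sigma/2+O(1/j).$$
Since $(j_0-1)s<600$, it follows that $\ln Q_j=-(j-1)\sigma/2\pm O(\ln k)$ for all $1\le j\le b$.

Consider the policy that queries column indicators in order, $s$ at a time. After finding the column, it spends its remaining queries on that column's noise examples. The column is found in batch $j$ with probability at most $Q_j$. Therefore
$$C^*\le\sum_{j=1}^bQ_j^2e^{-(b-j)\sigma}\le k^{O(1)}Q_b^2.$$

Let $T=\sum_jT_j\ge\frac14k(k-s)\ln m-O(1)$. Every stopping probability is at least $1/k$. By Lemma 5, after $t\le T$ queries in complete batches, the all-zero leaf has mass at least $Q_be^{(T-t)/k}$. Its squared mass alone exceeds $(1+\varepsilon)C^*$ unless $T-t=O(k\ln k)$. Thus
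$$T_{\rm batch}(b,s)\ge\tfrac14k(k-s)\ln m-O(k\ln k).\tag{12}$$

### B.4 Completing the Proofs

Taking $s=1$ in (8) and (12) proves Theorem 2.

For Theorem 3, note that $k(k-s)\ge k^2/2$, so (12) gives the lower bound. Fix $b_0$. For $b\ge b_0$, inequality (8) gives the upper bound with relative error $O(1/b_0)+o(1)$. For the finitely many $b<b_0$, use (11). Letting $b_0\to\infty$ proves the uniform statement. ∎

## C Proof of Theorem 4

We have $F(w)=\mathbb E\exp\big(-\sum_{x:Y_x\ne Y'_x}w_x\big)$. Thus $\ln F$ is convex, and its partial derivatives lie in $[-1,0]$. Equation (2) computes $F$ and its gradient in polynomial time. Projected gradient descent performs step 2 in $O(|X|\ell^2/\varepsilon^2)$ iterations.

Let $A$ be an optimal set, $P$ the distribution of its labeling, and $d$ the Hamming distance. The vector $w^*=(\ell/k)\mathbf 1_A$ is feasible. Using $2P(y)P(y')\le P(y)^2+P(y')^2$,
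$$F(w^*)=\sum_{y,y'}P(y)P(y')e^{-\ell d(y,y')/k}\le C^*\big(1+(m-1)e^{-\ell/k}\big)^k\le e^{\varepsilon/4}C^*.$$
The vector $q$ in step 3 therefore satisfies $G(q)\le e^{\varepsilon/2}C^*$ and $\sum_xq_x\le\ell$.

To round it, take two fractional coordinates and vary them as $(q_x+t,q_{x'}-t)$. Each product in the definition of $G$ is concave in $t$. Moving to the better endpoint makes one coordinate integral, preserves the sum, and does not increase $G$. Repeat until at most one coordinate is fractional, and round it up. This also does not increase $G$.

The resulting set has at most $\lceil\ell\rceil$ examples and collision probability at most $e^{\varepsilon/2}C^*\le(1+2\varepsilon/3)C^*$. Since $C^*\ge m^{-k}$, polynomially many bits of precision keep numerical errors within the remaining slack. ∎

## D Proof of Theorem 5

We use the following result [11]: for every fixed $\alpha'>0$, it is NP-hard to approximate set cover on $n$ elements within a factor $(1-\alpha')\ln n$.

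Suppose the algorithm in the theorem exists, and take a set cover instance with optimum $\kappa$. We may assume $\kappa$ is known, by trying every value and keeping the smallest valid cover found.

If $\kappa\ge n^{\alpha/4}$, run the usual greedy algorithm. After $\lceil\kappa\ln(n/\kappa)\rceil$ steps, at most $\kappa$ elements remain. The resulting cover has size at most $\kappa((1-\alpha/4)\ln n+2)$.

Otherwise, take the disjoint union of $g=\lceil\ln^2n\rceil$ copies of the instance, with $n'=gn$ elements. Form a block whose hypothesis $(v,B)$ consists of a uniform element and an independent fair bit. The block has $d=\lceil\log_2n'\rceil$ examples labeled by the binary digits of $v$. For each set $E$ in the union, it also has an example labeled $B\cdot\mathbf 1[v\in E]$.

Use $J=\lceil n'\ln n\rceil$ independent copies of this block, and set $k=J(g\kappa+d)$. The model has polynomial size, and
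$$k=(1+o(1))Jg\kappa,\qquad\ln k\le(1+\alpha/4+o(1))\ln n.$$
The digits and an optimal cover identify the hypothesis in each block, so $C^*\le(2n')^{-J}$.

Let $S$ be the algorithm's output. Its collision probability is the product of the block collision probabilities, each at least $1/(2n')$. If the sets selected in a block miss an element $v$, then $(v,0)$ and $(v,1)$ are not separated. That block's factor is then at least $(1+1/n')/(2n')$.

Since $S$ matches, only $O(n')=o(J)$ blocks miss an element. The remaining blocks contain $(1-o(1))Jg$ covers of the original instance, using disjoint parts of $S$. For large $n$, the smallest has size at most
$$\frac{(1-\alpha)k\ln k}{(1-o(1))Jg}\le(1-\alpha/2)\,\kappa\ln n.$$

In both cases we obtain a $(1-\alpha/5)\ln n$ approximation for all large $n$. This implies P = NP. ∎
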